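\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\xPr}{\operatorname{\mathbb{P}}}
\newcommand{\isdef}{\triangleq}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hmax}{\overline{h}}
\newcommand{\hb}{\mathsf{h}}
\newcommand{\Moore}{\mathcal{M}}
\newcommand{\ii}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\fib}{fib}

\title{In three or more dimensions, memory in noisy cellular automata has an exact price in irreversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taati proved that reversible cellular automata rapidly forget everything under positive additive noise, and asked how much irreversibility is needed for reliability at a given noise level. We measure irreversibility by the worst-case entropy erased per cell per step, and fix any finite alphabet and any positive, non-uniform additive noise. An automaton with irreversibility~$\iota$ can keep at most $R(\iota)$ nats per cell forever, where $R$ is given by an optimization over a single symbol. In dimension $d\geq3$, automata of large enough radius come arbitrarily close to this bound. For an automaton of radius~$r$, keeping just one bit readable in a cube of side~$r$ requires irreversibility $\Omega(r^{-d})$. Irreversibility $O(r^{-d}\log r)$ suffices for this when $d\geq2$, and for real-time universal computation when $d\geq3$. Hence, for $d\geq2$, no positive bound on the irreversibility guarantees ergodicity.
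\end{abstract}

\section{Introduction}
\subsection{Background}

A computer that corrects errors has to dispose of them. Disposing of information is logically irreversible, and by Landauer's principle it releases heat~\cite{Lan61,Ben82}. Reliability and low dissipation are therefore competing goals.

For cellular automata (CA), the two extremes are well understood. When erasure is unrestricted and the noise is weak, Toom's two-dimensional rule remembers a bit forever~\cite{Too80}, and the three-dimensional automaton of G\'acs and Reif simulates any one-dimensional CA in real time~\cite{GacRei88}. The automata of G\'acs compute and store information at positive density even in one dimension~\cite{Gac86,Gac01}. When erasure is forbidden, nothing survives. Following work on circuits~\cite{ABIN96} and on shift-invariant initial measures~\cite{MST19}, Taati~\cite{Taa21} showed that under positive additive noise, a surjective CA randomizes every region of diameter~$n$ within $O(\log n)$ steps. Marcovici and Taati~\cite{MarTaa26} extended this to all positive-rate probabilistic CA with a stationary Bernoulli measure. The paper~\cite{Taa21} closes by asking for the amount of irreversibility that reliability requires at a given noise level.

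Here we answer this question for the entropy erased per cell per step. We extend Taati's theorem to an inequality valid for every CA, and we construct automata that show how tight the inequality is. For information stored at positive density, the trade-off is determined exactly in three or more dimensions. For a single bit in two or more dimensions, it is determined up to a logarithmic factor. The constructions use the given alphabet and the given noise, however strong, provided that the noise is not uniform.

The closest earlier result is that of Tanabe~\cite{Tan26}, who found the optimal trade-off between storage density and dissipation for binary memories in continuous time. His argument also matches an entropy inequality with a random code, and his formula for unlimited repair speed agrees with the weak-noise limit of our binary formula (Section~\ref{sec:price}). In his model, the repair rule is an ideal non-local decoder. Its scope grows with the storage time, and its internal cost is not counted. He lists local realizations, the cost of the decoder and other types of noise as open directions. In our setting, one translation-invariant rule of fixed radius has to work for all time. Every marker and control signal it uses is exposed to the noise, and all its erasures are counted. For estimates of the entropy released by concatenated fault-tolerant reversible circuits, see~\cite{BoyRoy05}.

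Several tools are borrowed. The function $R$ is a reparametrization of the conditional entropy bound of Witsenhausen and Wyner~\cite{WitWyn75}, also known as the information bottleneck curve. Our inequality combines their tensorization argument with the packing argument of~\cite{Taa21}. The constructions use random coding, Toom's voting rule and linear forms~\cite{Too80}, the decomposition of noise into islands~\cite{GacRei88,DRS12}, and a hierarchy of colonies in the manner of Cirel'son~\cite{Cir78} and G\'acs~\cite{Gac86,Gac01}. The main new step is a translation-invariant implementation of block error correction that erases almost no more than the entropy inequality demands, even on configurations with no consistent block structure.

The rest of this section fixes the setting and states the theorems. Section~\ref{sec:entropy} proves the lower bounds on irreversibility. Section~\ref{sec:correction} builds the error-correcting automaton, and Section~\ref{sec:dense} turns it into a dense memory. Section~\ref{sec:price} works out the binary case, and Section~\ref{sec:discussion} lists what remains open.

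\subsection{Setting}

\paragraph*{General notation}
We write $\ii{a,b}$ for an interval of integers, $\ZZ^+\isdef\{1,2,\ldots\}$ and $S_n\isdef\ii{0,n-1}^d$. Distances in lattices are measured in the maximum norm~$|\cdot|$, and $\Moore^r(A)\isdef A+\ii{-r,r}^d$. The unit vectors are $e_1,\ldots,e_d$, and $[x]_+\isdef\max\{x,0\}$. Logarithms are natural unless a base is shown. Entropy, mutual information and the binary entropy function are denoted by $H$, $I$ and~$\hb$; see~\cite{CovTho06} for their standard properties.

\paragraph*{Cellular automata and noise}
The alphabet $\Sigma$ is a finite Abelian group with at least two elements, and $\hmax\isdef\log|\Sigma|$. A \emph{CA of radius} $r\geq1$ is a translation-invariant map $F:\Sigma^{\ZZ^d}\to\Sigma^{\ZZ^d}$ such that $(Fx)_i$ depends only on the restriction of $x$ to $\Moore^r(\{i\})$.

Throughout the paper, $q$ is a fixed \emph{strictly positive, non-uniform} distribution on~$\Sigma$, and $\kappa\isdef|\Sigma|\min_a q(a)\in(0,1)$. A \emph{trajectory} of $F$ is a sequence of random configurations with
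\[
 X^t=FX^{t-1}+Z^t\qquad(t\geq1),
\]
where the variables $Z^t_i$ are i.i.d.\ with distribution $q$ and independent of~$X^0$. As in~\cite{Taa21}, the entropy missing from a finite set $A$ is denoted by $\Xi(X_A)\isdef|A|\hmax-H(X_A)$. The noisy CA is \emph{ergodic} if the distribution of $X^t$ converges weakly to a limit that does not depend on~$X^0$.

\paragraph*{Irreversibility}
Let $\fib_F(n)$ be the largest size of a set of configurations that agree outside $S_n$ and have the same image under~$F$. The \emph{irreversibility} of $F$ is
\[
 \iota(F)\isdef\limsup_{n\to\infty}n^{-d}\log\fib_F(n).
\]
This is the number of nats per cell that one step of $F$ erases in the worst case. By the Garden-of-Eden theorem~\cite{Moo62,Myh63}, $F$ is surjective if and only if $\fib_F(n)=1$ for all~$n$. If $\fib_F(n)\geq2$, then placing copies side by side gives $\fib_F(k(n+4r))\geq2^{k^d}$. Thus $\iota(F)=0$ precisely when $F$ is surjective. In particular, reversible CA have irreversibility zero.

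\paragraph*{Memory density}
The \emph{memory density} of $F$ is the amount of information per cell that can be kept forever:
\[
 \rho(F)\isdef\sup_{X^0}\ \limsup_{n\to\infty}\ n^{-d}\inf_{t\geq0}I\big(X^0;X^t_{S_n}\big).
\]
The supremum is over all distributions of~$X^0$.

\paragraph*{The trade-off function}
Consider a pair of random variables $(U,V)$, where $U$ takes finitely many values and $V$ takes values in~$\Sigma$. With $Z\sim q$ independent of the pair, let
\[
 h_-\isdef H(V\mid U),\qquad h_+\isdef H(V+Z\mid U).
\]
These are the entropies of a symbol before and after the noise, and $h_-\leq h_+$. For $\iota\geq0$, define
\[
 R(\iota)\isdef\sup\big\{\hmax-h_+:\ (U,V)\text{ satisfies }h_+-h_-\leq\iota\big\}.
\]
For $\iota\geq H(q)$, this is the Shannon capacity $\hmax-H(q)$ of the noise.

\subsection{Statement of the theorems}

\begin{theorem}[Price of dense memory]\label{thm:main}
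In every dimension, every CA $F$ satisfies $\rho(F)\leq R(\iota(F))$. If $d\geq3$, then for every $\iota\geq0$,
\[
 \sup\{\rho(F):\iota(F)\leq\iota\}=R(\iota),
\]
where $F$ ranges over the CA on $\Sigma^{\ZZ^d}$ of all radii.
\end{theorem}

The first assertion comes from an estimate for finite regions and finite times.

\begin{theorem}[Forgetting with bounded irreversibility]\label{thm:bound}
There is a constant $C=C(d,\kappa)$ such that every trajectory of a CA with radius $r$ and irreversibility $\iota$ satisfies
\[
 \Xi(X^t_{S_n})\leq n^dR(\iota)+C\,\iota\,r(n+r)^{d-1}+(1-\kappa)^t(n+2rt)^d\,\hmax
\]
for all $n\geq1$ and $t\geq0$.
\end{theorem}

When $\iota=0$, only the last term remains, and Pinsker's inequality recovers the exponential ergodicity and logarithmic mixing time of~\cite{Taa21}. The third theorem concerns tasks that do not require a prescribed density.

\begin{theorem}[Price of one bit and of computation]\label{thm:bit}\leavevmode
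\begin{enumerate}[\upshape(a)]
\item Suppose that a CA $F$ of radius $r$ has two initial configurations for which the distributions of $X^t_{S_r}$ are at total variation distance at least $1/3$ for all~$t$. Then $\iota(F)\geq c\,r^{-d}$, where $c=c(d,\kappa)>0$.
\item Let $d\geq2$ and $\eta>0$. Let $G$ be a CA of radius $1$ on $\Gamma^{\ZZ^{d-2}}$, with $\Gamma$ finite (for $d=2$, a map $\Gamma\to\Gamma$). For all large $L$, there are a CA $F$ on $\Sigma^{\ZZ^d}$ of radius $7L$ with $\iota(F)=O(L^{-d}\log L)$ and a map $\dec:\Sigma^{S_L}\to\Gamma$ with the following property. For every $g\in\Gamma^{\ZZ^{d-2}}$, there is an initial configuration of $F$ such that
\[
 \xPr\Big(\dec\big(X^t_{Li+S_L}\big)\neq(G^tg)_{(i_3,\ldots,i_d)}\Big)\leq\eta
 \qquad\text{for all $i\in\ZZ^d$ and $t\geq0$.}
\]
\end{enumerate}
\end{theorem}

If $G$ is the identity on two symbols and $\eta=1/3$, the automata in~(b) satisfy the hypothesis of~(a). So for $d\geq2$, the bound in~(a) is optimal up to a factor $O(\log r)$, and there are non-ergodic noisy CA with arbitrarily small irreversibility. For $d\geq3$, we can take $G$ to be computationally universal.

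\section{Balance of entropy}\label{sec:entropy}

We follow the scheme of~\cite{Taa21} and treat the noise and the deterministic update separately.

\subsection{Entropy added by the noise}

\begin{lemma}[Shape of the trade-off function]\label{lem:R}
The function $R$ is non-decreasing and concave, $R(0)=0$, and $R(\iota+x)\leq R(\iota)+\frac{1-\kappa}{\kappa}x$ for all $\iota,x\geq0$.
\end{lemma}
\begin{proof}
Monotonicity is clear, and a uniform $V$ independent of $U$ shows that $R\geq0$. To see concavity, choose between two pairs by a biased coin and include the coin in~$U$. The distribution $q$ is a mixture in which the uniform distribution has weight~$\kappa$. Concavity of entropy therefore gives $h_+\geq\kappa\hmax+(1-\kappa)h_-$, as observed in~\cite{Taa21}. Equivalently, $\hmax-h_+\leq\frac{1-\kappa}{\kappa}(h_+-h_-)$, so $R(x)\leq\frac{1-\kappa}{\kappa}x$. Finally, a concave function that vanishes at $0$ is subadditive.
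\end{proof}

\begin{lemma}[Noise on many cells]\label{lem:noise}
Let $Y=(Y_1,\ldots,Y_m)$ be random symbols, and let $Z=(Z_1,\ldots,Z_m)$ be i.i.d.\ with distribution $q$ and independent of~$Y$. For every $\iota\geq0$,
\[
 \big[\Xi(Y+Z)-mR(\iota)\big]_+\leq(1-\kappa)\big[\Xi(Y)-m\iota-mR(\iota)\big]_+ .
\]
\end{lemma}
\begin{proof}
Put $\xi\isdef\Xi(Y)/m$ and $\xi'\isdef\Xi(Y+Z)/m$. As in~\cite{WitWyn75}, take an independent uniform index $J$, and let $U\isdef(J,Y_{<J})$ and $V\isdef Y_J$. By the chain rule, $h_-=H(Y)/m$ and
\[
 h_+=\frac1m\sum_jH(Y_j+Z_j\mid Y_{<j},Z_{<j})\leq\frac1mH(Y+Z).
\]
Hence $\hmax-h_+\geq\xi'$ and $h_+-h_-\leq\xi-\xi'$, which gives $\xi'\leq R(\xi-\xi')$.

If $\xi'\leq R(\iota)$, there is nothing to prove. Otherwise $\xi-\xi'>\iota$, and Lemma~\ref{lem:R} gives $\kappa(\xi'-R(\iota))\leq(1-\kappa)(\xi-\xi'-\iota)$. Adding $(1-\kappa)(\xi'-R(\iota))$ to both sides proves the claim.
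\end{proof}

\subsection{Entropy removed by the automaton}

We apply the packing argument of~\cite{Taa21} to a single step.

\begin{lemma}[Local cost of erasure]\label{lem:ca}
For every CA $F$ of radius $r$ and every random configuration~$X$,
\[
 \Xi\big((FX)_{S_n}\big)\leq\Xi\big(X_{\Moore^r(S_n)}\big)+(n+2r)^d\iota(F).
\]
\end{lemma}
\begin{proof}
Let $m\isdef n+2r$. Form a configuration $Y$ by tiling $S_{km}$ with $k^d$ independent copies of $X_{\Moore^r(S_n)}$ and writing $0$ elsewhere. Then $FY$ is deterministic outside $\Moore^r(S_{km})$, and given $FY$ there are at most $\fib_F(km)$ possibilities for~$Y$. On the central cube of side $n$ in each tile, $FY$ is distributed as $(FX)_{S_n}$. Therefore
\[
 k^dH\big(X_{\Moore^r(S_n)}\big)\leq k^dH\big((FX)_{S_n}\big)+\big((km+2r)^d-k^dn^d\big)\hmax+\log\fib_F(km).
\]
Divide by $k^d$ and let $k\to\infty$.
\end{proof}

\subsection{Proof of the lower bounds}

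\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $f_t(n)$ be the supremum of $[\Xi(X^t_{S_n})-n^dR(\iota)]_+$ over all trajectories. Lemmas~\ref{lem:noise} and~\ref{lem:ca}, translation invariance and the bound $\iota+R(\iota)\leq\iota/\kappa$ give
\[
 f_t(n)\leq(1-\kappa)\Big(f_{t-1}(n+2r)+\frac\iota\kappa\big((n+2r)^d-n^d\big)\Big).
\]
Iterating, and using $f_0(m)\leq m^d\hmax$, we obtain
\[
 f_t(n)\leq(1-\kappa)^t(n+2rt)^d\hmax+\frac\iota\kappa\sum_{s\geq1}(1-\kappa)^s\,2rd\,(n+2rs)^{d-1}.
\]
The theorem follows because $n+2rs\leq2s(n+r)$.
\end{proof}

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:main}]
We have $I(X^0;X^t_{S_n})\leq n^d\hmax-H(X^t_{S_n}\mid X^0)$. The right-hand side is an average of values of $\Xi(X^t_{S_n})$ for deterministic initial configurations. Apply Theorem~\ref{thm:bound}, let $t\to\infty$, divide by $n^d$ and let $n\to\infty$.
\end{proof}

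\begin{proof}[Proof of Theorem~\ref{thm:bit}(a)]
At each time, one of the two distributions is at distance at least $1/6$ from the uniform one. For that distribution, Pinsker's inequality gives $\Xi(X^t_{S_r})\geq1/18$. Theorem~\ref{thm:bound} with $n=r$ and $t\to\infty$ yields $1/18\leq(1/\kappa+2^{d-1}C)\,r^d\iota(F)$.
\end{proof}

\section{Error correction with little erasure}\label{sec:correction}

A decoder that returns a noisy block to its codeword erases about $H(q)$ nats per cell. We represent each message by a whole cloud of patterns, with entropy about $h_-$ per cell. The noise inflates the cloud to entropy $h_+$, and the automaton compresses it back, at a cost of $h_+-h_-$. The automaton also has to locate the blocks and to repair their grid where the noise has destroyed it. In this section, $d\geq2$.

\subsection{A block code with markers}

Let $2\gamma>0$ be the total variation distance between $q$ and the uniform distribution. Call a word \emph{$q$-like} if its empirical distribution is within distance $\gamma$ of~$q$. By Hoeffding's inequality, a uniformly random word of length $m$ is $q$-like with probability at most $\ee^{-2\gamma^2m}$.

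Given a block side $L$, let $s$ be the least positive integer with $2\gamma^2s^d\geq(d+1)\log L$. Then $s\to\infty$ and $s^d=O(\log L)$ as $L\to\infty$. We assume that $L$ is large enough for $2s\leq L$. A \emph{marker} is a pattern $w\in\Sigma^{S_{2s}}$. We divide $S_{2s}$ into $2^d$ cubes of side~$s$, called its \emph{parts}. For a part $\Lambda$ and $v\in\ZZ^d$, a pattern $y$ \emph{passes the test} $(\Lambda,v)$ if $(y_{v+i}-w_i)_{i\in\Lambda}$ is $q$-like. A pattern $y\in\Sigma^{S_L}$ is \emph{well-formed} if, among the tests $(\Lambda,v)$ with $v+\Lambda\subseteq S_L$, it passes exactly those with $v=0$.

\begin{lemma}[Block code]\label{lem:code}
Fix a pair $(U,V)$ and numbers $\delta>0$ and $0<\theta<1/2$. There are $n_0$ and $L_0$ with the following property. Let $L\geq L_0$ and $n_0\leq n\leq L^d-(2s)^d$, and let $\Omega$ be a non-empty set of size $M\leq\ee^{n(\hmax-h_+-\delta)}$. Then there are a marker, a map $\dec:\Sigma^{S_L}\to\Omega$ and sets $A_m\subseteq\Sigma^{S_L}$ such that for every $m\in\Omega$:
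\begin{enumerate}[\upshape(i)]
\item $|\dec^{-1}(m)|\leq2|\Sigma|^{L^d}/M$;
\item $|A_m|\geq|\Sigma|^{L^d-(2s)^d}\ee^{-n(\hmax-h_-+\delta)}$;
\item if $x\in A_m$ and $Z$ is i.i.d.\ noise on $S_L$, then with probability at least $1-\theta$, the pattern $x+Z$ is well-formed and $\dec(x+Z)=m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $J\subseteq S_L\setminus S_{2s}$ with $|J|=n$. Assign a value $u_j$ of $U$ to each $j\in J$, with frequencies that tend to the distribution of $U$ as $n\to\infty$. Let $\tilde V$ be a random pattern on $S_L$ with independent entries. They equal $0$ on $S_{2s}$, are distributed as $V$ given $U=u_j$ at $j\in J$, and are uniform elsewhere. The weak law of large numbers, applied to log-probabilities, gives two facts.
\begin{itemize}
\item There is a set $\mathcal T\subseteq\Sigma^J$ with $|\mathcal T|\leq\ee^{n(h_++\delta/2)}$ that contains $(\tilde V+Z)_J$ with probability tending to $1$ as $n\to\infty$.
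\item With probability tending to $1$, the value of $\tilde V_J$ is one of probability at most $\ee^{-n(h_--\delta/2)}$. Hence, for large $n$, every set that contains $\tilde V$ with probability at least $1/2$ has at least the size required in~(ii).
\end{itemize}

Choose $w$ uniformly at random. Choose patterns $c_1,\ldots,c_{2M}$ that equal $w$ on $S_{2s}$ and have independent uniform entries on the rest of~$S_L$. Let $\mathcal D_m$ consist of the patterns $y$ for which $m$ is the only index with $(y-c_m)_J\in\mathcal T$. These sets are disjoint, and $|\mathcal D_m|\leq|\mathcal T||\Sigma|^{L^d-n}\leq|\Sigma|^{L^d}/M$.

Let $Y\isdef c_m+\tilde V+Z$, and say that $m$ \emph{fails} unless $Y$ is well-formed and lies in~$\mathcal D_m$. Averaged over all the random choices,
\[
 \xPr(Y\notin\mathcal D_m)\leq o(1)+2M|\mathcal T||\Sigma|^{-n}\leq o(1)+2\ee^{-n\delta/2}.
\]
On $S_{2s}$ we have $Y-w=Z$, so the tests $(\Lambda,0)$ are passed with probability tending to $1$ as $L\to\infty$. Now let $v\neq0$ and $v+\Lambda\subseteq S_L$. The pattern $c_m$ is uniform on $\Sigma^{S_L}$, and the edges $\{i,v+i\}$ with $i\in\Lambda$ form disjoint paths. Therefore the differences $(c_m)_{v+i}-(c_m)_i$ are i.i.d.\ uniform. They are also independent of $\tilde V+Z$. So $(Y_{v+i}-w_i)_{i\in\Lambda}$ is uniform, and the test is passed with probability at most $L^{-d-1}$. There are at most $2^dL^d$ such tests.

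For large $n_0$ and $L_0$, we can thus fix $w$ and the $c_m$ so that the failure probability, averaged over~$m$, is at most~$\theta/4$. Keep $M$ indices with failure probability at most $\theta/2$, and identify them with~$\Omega$. Let $A_m$ be the set of all $x$ such that $x+Z$ is well-formed and lies in $\mathcal D_m$ with probability at least $1-\theta$. Markov's inequality gives $\xPr(c_m+\tilde V\in A_m)\geq1/2$, which proves~(ii). Finally, enlarge the $M$ sets $\mathcal D_m$ to a partition of $\Sigma^{S_L}$ whose classes have size at most $\lceil|\Sigma|^{L^d}/M\rceil$. This partition defines $\dec$, and (i) and~(iii) follow.
\end{proof}

Note that the sets $A_m$ are disjoint, because $\theta<1/2$. Also, by (ii) and~(iii), every $m$ is the decoding of some well-formed pattern.

\subsection{The automaton}\label{sec:automaton}

Fix a code as in Lemma~\ref{lem:code}. For $m,m'\in\Omega$, fix a map $\varphi_{m,m'}:\dec^{-1}(m)\to A_{m'}$ whose fibres have size at most $\lceil|\dec^{-1}(m)|/|A_{m'}|\rceil$. Let $\Psi$ be any CA of radius $5$ on $\Omega^{\ZZ^d}$, which we call the \emph{logical} CA. Put
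\[
 a_1\isdef4e_1,\qquad a_2\isdef4e_2,\qquad a_3\isdef-4e_1-4e_2 .
\]
In a configuration $y\in\Sigma^{\ZZ^d}$, a site $v$ is
\begin{itemize}
\item \emph{marked} if $y$ passes the test $(\Lambda,v)$ for every part $\Lambda$;
\item \emph{isolated} if it is marked and no other site at distance less than $L$ is marked;
\item \emph{active} if at least two of the three sites $v+La_j$ are isolated.
\end{itemize}
If $v$ and $v'$ are both active, then $v+La_j$ and $v'+La_j$ are both isolated for some common~$j$. Hence $v=v'$ or $|v-v'|\geq L$. In other words, \emph{in every configuration, the blocks $v+S_L$ with $v$ active are disjoint}.

We can therefore define $Fy$ as follows. For each active $v$, let $z_i\isdef\dec(y_{v+Li+S_L})$ for $i\in\ZZ^d$, and replace the pattern on $v+S_L$ with its image under $\varphi_{z_0,(\Psi z)_0}$. Leave all other cells unchanged. Both the activity of $v$ and the new pattern depend only on cells within distance $6L$ of~$v$. So $F$ is a CA of radius~$7L$.

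\begin{lemma}[Irreversibility of the automaton]\label{lem:cost}
Suppose that for every $m'\in\Omega$, the set $\{z_0:z\in\Omega^{\ZZ^d},\ (\Psi z)_0=m'\}$ has at most $\Delta$ elements. Then
\[
 L^d\iota(F)\leq n(\hmax-h_-+\delta)-\log M+\log\Delta+O(\log L),
\]
where the implied constant depends only on $\Sigma$, $q$ and $d$.
\end{lemma}
\begin{proof}
By (i) and (ii), the ratio $|\dec^{-1}(m)|/|A_{m'}|$ is at most
\[
 \Theta\isdef2|\Sigma|^{(2s)^d}\ee^{n(\hmax-h_-+\delta)}/M .
\]
Since $\Theta\geq1$, the fibres of $\varphi_{m,m'}$ have size at most~$2\Theta$.

We count the configurations $y$ with given values outside $S_k$ and a given image~$y'$. Only sites in $\Moore^{7L}(S_k)$ can have undetermined activity, or carry a block that meets~$S_k$. Cover this set by $k'\isdef\lceil k/L+14\rceil^d$ cubes of side~$L$. Each cube contains at most one active site, so there are at most $(L^d+1)^{k'}$ possible sets of active sites. Fix one of them. Outside the active blocks, $y=y'$. On an active block, $y'$ determines the new logical symbol~$m'$, as the sets $A_{m'}$ are disjoint. This leaves at most $\Delta$ choices for the old symbol~$m$, and then at most $2\Theta$ choices for the pattern. Hence $\fib_F(k)\leq\big(2(L^d+1)\Delta\Theta\big)^{k'}$. Let $k\to\infty$ and recall that $s^d=O(\log L)$.
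\end{proof}

\subsection{Containment of damage}

Let $B_i\isdef Li+S_L$ for $i\in\ZZ^d$. Consider a trajectory of $F$ from a configuration that is well-formed on every~$B_i$, and put $z^t_i\isdef\dec(X^t_{B_i})$.

Say that an \emph{error} occurs at $(i,t)$ if $(FX^{t-1})_{B_i}\in A_m$ for some~$m$, but $X^t_{B_i}$ is not a well-formed pattern with decoding~$m$. Given the past, the errors at time $t$ are independent, and each has probability at most~$\theta$. Using extra coin flips to raise these probabilities to exactly~$\theta$, we obtain a set $N\subseteq\ZZ^d\times\ZZ^+$ that includes all the errors and contains each point independently with probability~$\theta$.

Define the boxes
\[
 P_j\isdef a_j+\ii{-1,1}^2\times\ii{-4,4}^{d-2}\qquad(j=1,2,3).
\]
The \emph{predecessors} of $(i,t)$ are the points of the three boxes $(i+P_j)\times\{t-1\}$. The \emph{damage} $E=E(N)\subseteq\ZZ^d\times\ZZ^+$ is defined by recursion on time: a point is in $E$ if it is in~$N$, or if at least two of its three predecessor boxes meet~$E$.

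\begin{lemma}[Behaviour outside the damage]\label{lem:outside}
If $t\geq1$ and $(i,t)\notin E$, then $X^t_{B_i}$ is well-formed and $z^t_i=(\Psi z^{t-1})_i$.
\end{lemma}
\begin{proof}
We first show that $Li$ is isolated in any configuration that is well-formed on all $B_{i'}$ with $|i'-i|\leq1$. Clearly $Li$ is marked. Let $0<|v-Li|<L$. In each coordinate, $v+S_{2s}$ straddles at most one boundary of the grid, so one of its two halves straddles none. Hence, for some part~$\Lambda$, the cube $v+\Lambda$ lies in a single block $B_{i'}$, and $|i'-i|\leq1$. As $v\neq Li'$ and this block is well-formed, the test $(\Lambda,v)$ is not passed. So $v$ is not marked.

Now use induction on~$t$. If $(i,t)\notin E$, then two of its predecessor boxes avoid~$E$, and the corresponding blocks are well-formed at time $t-1$. Thus $Li$ is active in $X^{t-1}$, and $(FX^{t-1})_{B_i}\in A_m$ with $m=(\Psi z^{t-1})_i$. Since no error occurs at $(i,t)$, the claim follows.
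\end{proof}

We need a multi-scale form of Toom's stability theorem, of the kind used in~\cite{GacRei88}, and we include a proof. Define scales by
\[
 \alpha_0\isdef1,\qquad\beta_k\isdef2^{k+16}\alpha_k,\qquad\alpha_{k+1}\isdef4\beta_k .
\]
Then $\sum_{l<k}\beta_l\leq\alpha_k/2$ and $\beta_k\leq\prod_{l\leq k}2^{l+18}$.

\begin{lemma}[Structure of the damage]\label{lem:damage}
There is a constant $C_1=C_1(d)$ such that, if $C_1\theta<1$, there are random sets $N_0,N_1,\ldots\subseteq N$ with the following properties.
\begin{enumerate}[\upshape(i)]
\item For every point $\zeta$, the event $\zeta\in N_k$ has probability at most $(C_1\theta)^{2^k}$ and is determined by the restriction of $N$ to the ball of radius $2\beta_k$ around~$\zeta$.
\item Almost surely, every point of $E$ is within distance $25\alpha_k$ of $N_k$ for some~$k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N^{(0)}\isdef N$. Let $N^{(k+1)}$ consist of those $\zeta\in N^{(k)}$ for which some $\zeta'\in N^{(k)}$ satisfies $\alpha_k<|\zeta-\zeta'|\leq\beta_k$. Put $N_k\isdef N^{(k)}\setminus N^{(k+1)}$. The event $\zeta\in N^{(k)}$ is determined by $N$ within distance $\sum_{l<k}\beta_l\leq\alpha_k/2$ of~$\zeta$. Two such events at distance greater than $\alpha_k$ are therefore independent, and
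\[
 \sup_\zeta\xPr\big(\zeta\in N^{(k+1)}\big)\leq(3\beta_k)^{d+1}\sup_\zeta\xPr\big(\zeta\in N^{(k)}\big)^2 .
\]
This proves~(i) with $C_1\isdef\prod_{k\geq0}(3\beta_k)^{(d+1)2^{-k-1}}<\infty$, and shows that $N=\bigcup_kN_k$ almost surely. Any two points of $N_k$ are at distance at most $\alpha_k$ or greater than~$\beta_k$. So $N_k$ splits into \emph{islands} of diameter at most $\alpha_k$, at mutual distances greater than~$\beta_k$.

Let $E_k\isdef E(N_0\cup\cdots\cup N_k)$, $E_{-1}\isdef\varnothing$ and $D_k\isdef E_k\setminus E_{k-1}$. Membership of a point in $E$ is an increasing function of the restriction of $N$ to a finite set, so $E=\bigcup_kD_k$ almost surely. We show that every $\zeta\in D_k$ is within distance $25\alpha_k$ of~$N_k$. The proof is by induction on $k$ and, for fixed~$k$, on the time of~$\zeta$. We may assume that $\zeta\notin N_k$.

Consider the following linear forms in the first two coordinates:
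\[
 \lambda_1\isdef-2i_1+i_2,\qquad\lambda_2\isdef i_1-2i_2,\qquad\lambda_3\isdef i_1+i_2 .
\]
They add up to zero. Moreover, $\lambda_j\geq1$ on $P_{j'}$ for $j'\neq j$, and $\lambda_j\geq-11$ on~$P_j$.

Every point of $D_k\setminus N_k$ has a predecessor in~$D_k$. Call a point \emph{free} if it has no predecessor in $E_{k-1}$. For a free point of $D_k\setminus N_k$, two of the predecessor boxes meet~$D_k$. So, for each~$j$, there is a step to a predecessor in $D_k$ that increases $\lambda_j$ by at least~$1$. For $j=1,2,3$, follow a path of predecessors in $D_k$ from~$\zeta$, taking such a step at every free point, and stop on reaching~$N_k$. Since time decreases along the path, it ends after some number $m_j$ of steps at a point $\zeta_j\in N_k$. Each step has length at most~$5$.

By induction on time, every point of these paths other than $\zeta$ is within $25\alpha_k$ of an island of~$N_k$. Two such points at distance at most $10$ are near the same island, because $50\alpha_k+10\leq\beta_k$. Hence $\zeta_1,\zeta_2,\zeta_3$ lie in one island, and
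\begin{equation}\label{eq:forms}
 \sum_j\lambda_j(\zeta_j-\zeta)=\lambda_1(\zeta_1-\zeta_3)+\lambda_2(\zeta_2-\zeta_3)\leq6\alpha_k .
\end{equation}

By induction on $k$, a point that is not free lies in the $(25\alpha_l+5)$-neighbourhood of an island of $N_l$ for some $l<k$. Such a neighbourhood spans at most $62\alpha_l$ time steps. Two such neighbourhoods of the same level are at least $\beta_l/2$ apart, so the $j$th path meets at most $1+10m_j/\beta_l$ of them. The number of non-free points on this path is thus at most
\[
 \sum_{l<k}62\alpha_l\Big(1+\frac{10m_j}{\beta_l}\Big)\leq2^{-16}(62\alpha_k+1240m_j)\leq\frac{\alpha_k+m_j}{24}.
\]
It follows that $\lambda_j(\zeta_j-\zeta)\geq m_j-12(\alpha_k+m_j)/24=(m_j-\alpha_k)/2$. Together with~\eqref{eq:forms}, this gives $m_1+m_2+m_3\leq15\alpha_k$. One of the paths therefore has at most $5\alpha_k$ steps, and $\zeta$ is within $25\alpha_k$ of~$N_k$.
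\end{proof}

\subsection{Proof of reliable computation}

\begin{proof}[Proof of Theorem~\ref{thm:bit}(b)]
By Lemma~\ref{lem:damage}, $\xPr(\zeta\in E)\leq\sum_k(51\alpha_k)^{d+1}(C_1\theta)^{2^k}$. Fix $\theta$ so small that this is at most~$\eta$. Apply Lemma~\ref{lem:code} with $\Omega\isdef\Gamma$ and a constant~$V$, so that $h_+=H(q)<\hmax$. Take $\delta\isdef(\hmax-h_+)/2$ and a fixed $n\geq n_0$ with $\ee^{n\delta}\geq|\Gamma|$.

To compute $(\Psi z)_i$, apply the local rule of $G$ to $z$ on each of the three sets $i+a_j+\{0\}^2\times\ii{-1,1}^{d-2}$, and take the majority of the results, as in~\cite{GacRei88}. (Here and below, the majority of three distinct values is the first one.) Lemma~\ref{lem:cost} with $\Delta=|\Gamma|$ gives $\iota(F)=O(L^{-d}\log L)$.

Start from well-formed blocks with $z^0_i=g_{(i_3,\ldots,i_d)}$. A point outside $E$ has two predecessor boxes that avoid~$E$. Lemma~\ref{lem:outside} and induction on $t$ thus give $z^t_i=(G^tg)_{(i_3,\ldots,i_d)}$ whenever $(i,t)\notin E$.
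\end{proof}

\section{Dense memory}\label{sec:dense}

The logical CA above repeats each symbol over a whole plane, so the information it protects has density zero. To reach $R(\iota)$, nearly all of each logical symbol must carry independent data, and only a small part of it may be overwritten at each step. We first design a one-dimensional memory with these properties that receives its instructions from outside. In three dimensions, the instructions can then be stored on planes and shared among many such memories.

\subsection{Line machines}

A \emph{line machine of width $b$} has cells $x\in\ZZ$, each holding $b$ bits. The bits with a given index form a \emph{track}. There are also two read-only tracks, given by a \emph{table} $\omega\in(\{0,1\}^2)^\ZZ$. An \emph{instruction} names a writable target track, two source tracks, offsets $u_1,u_2\in\{-1,0,1\}$ and a Boolean function of two bits. Simultaneously for all~$x$, it overwrites the target bit at $x$ with the function of the first source at $x+u_1$ and the second source at $x+u_2$. An instruction with zero offsets that copies a track to itself is \emph{idle}.

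A \emph{program} consists of a table and instructions $\pi_1,\pi_2,\ldots$. A \emph{run with faults in} $W\subseteq\ZZ\times\ZZ^+$ is a sequence of states $\sigma^t\in(\{0,1\}^b)^\ZZ$, $t\geq0$, such that $\sigma^t_x$ is obtained from $\sigma^{t-1}$ as prescribed by $\pi_t$ whenever $t\geq1$ and $(x,t)\notin W$. At points of~$W$, all $b$ bits are arbitrary.

Given integers $Q$ and $\tau$, \emph{colony} $x'$ is the set $Qx'+\ii{0,Q-1}$, and \emph{period} $t'$ consists of the times in $((t'-1)\tau,t'\tau]$. The \emph{window} of $(x',t')$ consists of colonies $x'-3,\ldots,x'+3$ during periods $t'-1$ and~$t'$. It has $14Q\tau$ points. Let
\[
 W'\isdef\{(x',t')\in\ZZ\times\ZZ^+:\text{the window of $(x',t')$ contains more than $100$ points of $W$}\}.
\]

\begin{lemma}[One level of simulation]\label{lem:sim}
There is an absolute integer constant $c\geq1$ with the following property. Let $Q$ be a large enough power of~$2$, let $b>Q^c$, and put
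\[
 b'\isdef(b-Q^c)(Q-400\log_2Q),\qquad\tau\isdef Q^c\big(1+101(b-Q^c)\big).
\]
Programs of width $b'$ can be translated into programs of width~$b$, and, separately, states of width $b'$ can be encoded as states of width~$b$, so that:
\begin{enumerate}[\upshape(i)]
\item Each bit of cell $x'$ appears in the encoding at its own fixed position in colony~$x'$, called its \emph{representative}.
\item Every run $\sigma$ of a translated program from an encoded state, with faults in~$W$, determines a run $\sigma'$ of the original program from the original state, with faults in~$W'$.
\item If the window of $(x',t')$ avoids $W$, then at each time in $\ii{(t'-1)\tau,t'\tau}$, every representative in colony $x'$ equals the bit it represents in $\sigma'^{\,t'-1}$ or in $\sigma'^{\,t'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Encoding.} By the Gilbert--Varshamov bound, there is a systematic binary linear code with length~$Q$, dimension $Q-400\log_2Q$ and minimum distance greater than~$400$. We decode a word by trying all error patterns of weight at most~$200$, and return the zero message if none leads to a codeword. Encoding and decoding have Boolean circuits of size polynomial in~$Q$.

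Reserve $Q^c$ \emph{work tracks}, initially zero, and call the other writable tracks \emph{data tracks}. Split the $b'$ bits of cell $x'$ into $b-Q^c$ messages, and write their codewords along the data tracks of colony~$x'$. This gives~(i). The first read-only track marks the multiples of~$Q$. In colony~$x'$, the second one holds the codeword of the original table entry at~$x'$, padded with zeros.

\emph{Translation.} An instruction of width $b'$ is carried out by the following \emph{routine}.
\begin{enumerate}[1.]
\item Consider four tracks: those that encode the target and the two sources, and the track that marks the colonies. For each of them and each $v\in\ii{-2Q,2Q}$ in turn, copy the track to a separate work track and shift the copy by $v$ in $|v|$ steps.
\item Using zero offsets and one further work track per gate, evaluate a circuit in every cell. The circuit finds the position of the cell in its colony, decodes the three relevant words, applies the instruction, re-encodes the target message, and selects the bit that belongs to the cell.
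\item Copy this bit to the data track that encodes the target.
\end{enumerate}
For a suitable absolute constant~$c$, the routine needs at most $Q^c$ work tracks and steps. We pad it to exactly $Q^c$ steps. The routine for an idle instruction decodes and re-encodes one data track in each colony; we call this a \emph{refresh}. A \emph{sweep} refreshes every data track once. Period $t'$ of the translated program consists of the routine for the $t'$th original instruction, followed by $101$ sweeps. We define $\sigma'^{\,t'}_{x'}$ by decoding the data tracks of colony $x'$ at time~$t'\tau$.

\emph{Faults.} A fault at $(x,t)$ \emph{spoils} the cell~$x$. If a work track is being copied to or shifted in stage~1 at that step, the fault also spoils the cell where the bit of that track now at $x$ will end up. So a fault spoils at most two cells, both within distance $2Q$ of~$x$. A cell that is not spoiled during a routine evaluates its circuit correctly and changes no data bit other than the target. Its inputs from read-only tracks are correct. Its inputs from data tracks are the contents at the start of the routine, except possibly at positions where a fault has occurred during the routine.

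Suppose that $(x',t')\notin W'$, and let $\mathcal H$ be the set of cells spoiled by the faults in its window. Then $|\mathcal H|\leq200$, and $\mathcal H$ contains every cell of colonies $x'-1,x',x'+1$ that is spoiled during periods $t'-1$ and~$t'$. Call a colony \emph{clean with content} $m$ if its data tracks agree with the encoding of $m$ outside~$\mathcal H$. The code corrects $200$ errors. Hence, during these two periods, a refresh keeps each clean colony among the three clean, with the same content.

If $t'=1$, the three colonies are clean at time~$0$. If $t'>1$, some sweep in period $t'-1$ contains no fault of the window. In each refresh of that sweep, all cells of a colony decode the same word. So after the sweep, the three colonies carry exact codewords, whatever they held before. In both cases they are clean at time $(t'-1)\tau$, with contents given by $\sigma'^{\,t'-1}$. The first routine of period $t'$ then makes colony $x'$ clean with the content prescribed by the instruction, and the sweeps preserve this. This proves~(ii).

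If the window avoids $W$, then $\mathcal H$ is empty. Throughout $\ii{(t'-1)\tau,t'\tau}$, the data tracks of colony $x'$ then hold the exact encoding of the old or the new content. This proves~(iii).
\end{proof}

\subsection{A hierarchy with little redundancy}

Fix $0<\delta<1/2$. Let $Q_k\isdef2^{k+k_0}$, where $k_0\geq\max\{21,c+3\}$ is so large that Lemma~\ref{lem:sim} applies to every $Q_k$ and $\sum_k400(\log_2Q_k)/Q_k\leq\delta/2$. Choose an integer $b_0\geq4Q_0^c/\delta$. Let $b_{k+1}$ and $\tau_k$ be the values of $b'$ and $\tau$ for $(Q,b)=(Q_k,b_k)$, and put
\[
 \ell_k\isdef Q_0\cdots Q_{k-1},\qquad T_k\isdef\tau_0\cdots\tau_{k-1}.
\]
By induction, $Q_k^c/b_k\leq2^{-k}\delta/4$ and $b_{k+1}\geq b_kQ_k/4\geq2^{c+1}b_k$. The relative losses at all levels thus add up to at most~$\delta$, and
\begin{equation}\label{eq:rate}
 (1-\delta)b_0\ell_k\leq b_k\leq b_0\ell_k,\qquad\ell_k\leq T_k=2^{O(k^3)}.
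\end{equation}

For $K\geq1$, take a program of width $b_K$ with a zero table and only idle instructions, and translate it $K$ times. We call the result the \emph{program of depth~$K$}. It has width~$b_0$, and we always start it from the $K$-fold encoding of a state of width~$b_K$. Following the representatives down the levels, each bit of that state is \emph{stored} at one position of the machine of width~$b_0$. By~\eqref{eq:rate}, these \emph{storage positions} form an $\ell_K$-periodic set with at least $(1-\delta)b_0$ positions per cell on average.

Call a random set $W\subseteq\ZZ\times\ZZ^+$ \emph{$\vartheta$-sparse} if there are random sets $W^{[k]}\subseteq W$, with $W^{[0]}=\varnothing$, such that for every $k\geq0$:
\begin{itemize}
\item each point lies in $W\setminus W^{[k]}$ with probability at most $\vartheta^{2^k}$;
\item the restrictions of $W^{[k]}$ to any two sets at distance at least $\ell_k$ are independent.
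\end{itemize}

\begin{proposition}[Reliability of the hierarchy]\label{prop:hier}
There is $\vartheta>0$, depending on $\delta$ and the parameters above but not on~$K$, with the following property. In any random run of the program of depth $K$ with faults in a $\vartheta$-sparse set, for each storage position and each $t\leq T_K$, the position holds its stored bit at time $t$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Let $W_0\isdef W$ and $W_{k+1}\isdef(W_k)'$, formed with parameters $Q_k$ and~$\tau_k$. By Lemma~\ref{lem:sim}, we obtain a run at each level $k\leq K$, with faults in~$W_k$. Put $p_k\isdef\sup_{x,t}\xPr((x,t)\in W_k)$.

By induction on $k$, the event $(x,t)\in W_k$ is an increasing function of the restriction of $W$ to the rectangle
\[
 \big[(x-4)\ell_k,(x+5)\ell_k\big)\times\big((t-3)T_k,tT_k\big],
\]
which has $27\ell_kT_k$ points. Two points at distance at least $10$ have rectangles at distance at least~$\ell_k$. If we replace $W$ by $W^{[k]}$, their two events become independent and do not become more likely. Hence both points lie in $W_k$ with probability at most $p_k^2+54\ell_kT_k\vartheta^{2^k}$. Any set of more than $100$ points contains two at distance at least~$10$. Therefore
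\[
 p_{k+1}\leq c_k\big(p_k^2+\vartheta^{2^k}\big),\qquad c_k\isdef54\ell_kT_k(14Q_k\tau_k)^2 .
\]
The numbers $\bar p_k\isdef\max\{p_k,\vartheta^{2^{k-1}}\}$ satisfy $\bar p_0\leq\sqrt\vartheta$ and $\bar p_{k+1}\leq2c_k\bar p_k^{\,2}$. So $p_k\leq(C_2\sqrt\vartheta)^{2^k}$, where $C_2\isdef\prod_k(2c_k)^{2^{-k-1}}$ is finite by~\eqref{eq:rate}.

Now fix a stored bit. Let $\eta_k$ be the largest probability, over the times $t\leq T_K/T_k$ of level~$k$, that its representative at level $k$ is wrong. The top program is idle, so $\eta_K\leq p_K$. Lemma~\ref{lem:sim}(iii) gives $\eta_k\leq2\eta_{k+1}+14Q_k\tau_kp_k$ for $k<K$. Hence
\[
 \eta_0\leq\sum_{k\geq0}2^k\cdot14Q_k\tau_k\,(C_2\sqrt\vartheta)^{2^k},
\]
which is at most $\delta$ for small~$\vartheta$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:main}]
Let $d\geq3$. The first assertion shows that the supremum is at most $R(\iota)$, and the identity CA shows that it is at least~$0$. By Lemma~\ref{lem:R}, $R$ is continuous and $R(0)=0$. It therefore suffices to prove the following. For every pair $(U,V)$ with $h_+<\hmax$, there are CA whose irreversibility is at most $h_+-h_-$ and whose memory density is at least $\hmax-h_+$, both up to an arbitrarily small error.

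Fix such a pair and $0<\delta<\min\{1/2,\hmax-h_+\}$. Take the hierarchy above for this~$\delta$, and let $\mathcal I$ be the finite set of instructions of width~$b_0$.

\medskip\noindent\emph{The logical CA.}
A logical symbol consists of an instruction, a table entry, and $\nu$ \emph{registers} of $b_0$ bits each, where $\nu$ is chosen below. Thus $M=4|\mathcal I|2^{\nu b_0}$. The CA $\Psi$ updates site $i$ as follows.
\begin{itemize}
\item The new instruction is the majority of the instructions at the sites $i+a_j+e_3$.
\item The new table entry is the majority of the entries at the sites $i+a_j-(a_j)_1e_3$.
\item Each register executes the old instruction of site~$i$. It reads the table entries, and the registers with the same number, at $i-e_1$, $i$ and $i+e_1$.
\end{itemize}
The old symbol at $i$ is determined by the new one together with the old instruction, the old table entry and the $\nu$ overwritten bits. So Lemma~\ref{lem:cost} applies with $\Delta=4|\mathcal I|2^\nu$.

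\medskip\noindent\emph{Running the program.}
Let $F$ be built from $\Psi$ as in Section~\ref{sec:automaton}. Let $(\omega,(\pi_t))$ be the program of depth~$K$, and let $\pi_t$ be idle for $t\leq0$. Fix an offset $o\in\ii{0,\ell_K-1}$. Start from well-formed blocks in which site $i$ holds the instruction $\pi_{i_3+1}$ and the table entry $\omega_{i_1+i_3+o}$. In both majority votes, the $j$th site lies in $i+P_j$. Lemma~\ref{lem:outside} and induction on $t$ therefore show that whenever $(i,t)\notin E$, the symbol $z^t_i$ holds $\pi_{t+i_3+1}$ and $\omega_{i_1+i_3+o}$.

Fix a register number and a line in direction $e_1$ with $i_3\geq0$. We view this register along this line as a line machine, in which $(i,t)$ stands for cell $i_1+i_3+o$ at time $t+i_3$. We initialize it with the state at time $i_3$ of a fault-free run of the program. The stored bits of this run can be chosen freely, separately for each line and each register. Registers with $i_3<0$ are initialized to zero.

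Together with the $i_3$ fault-free steps, the evolution of the register is a run of the program. It can have a fault at $(i,t)$ only if $(i,t)$ is within distance $1$ of~$E$. By Lemma~\ref{lem:damage}(ii), its faults thus lie in the set $W$ of points of the line, with $t\geq1$, that are within distance $\beta_l$ of $N_l$ for some~$l$. Define $W^{[k]}$ in the same way, using only $l<k$. For $k\geq1$, membership in $W^{[k]}$ is determined by $N$ within distance $3\beta_{k-1}$, and $\ell_k\geq8\beta_{k-1}$ because $k_0\geq21$. Moreover, for small~$\theta$, each point lies in $W\setminus W^{[k]}$ with probability at most
\[
 \sum_{l\geq k}(3\beta_l)^{d+1}(C_1\theta)^{2^l}\leq(C_3\theta)^{2^k},
\]
where $C_3=C_3(d)$. So $W$ is $C_3\theta$-sparse. We fix $\theta$ so small that Proposition~\ref{prop:hier} applies. This choice does not depend on $K$, $L$ or~$\nu$.

\medskip\noindent\emph{Irreversibility.}
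Apply Lemma~\ref{lem:code} with $L$ large and $n\isdef L^d-(2s)^d$. Let $\nu$ be the largest integer for which $M\leq\ee^{n(\hmax-h_+-\delta)}$. This determines~$F$, which does not depend on~$K$. As $L\to\infty$, both $L^{-d}\log M$ and $L^{-d}\nu b_0\log2$ tend to $\hmax-h_+-\delta$. Since $b_0\geq1/\delta$, we have $L^{-d}\log\Delta\leq\delta\hmax+o(1)$. Lemma~\ref{lem:cost} now gives
\begin{equation}\label{eq:iota}
 \iota(F)\leq h_+-h_-+(2+\hmax)\delta+o(1).
\end{equation}

\medskip\noindent\emph{Memory density.}
Choose the offset uniformly at random, and let all the stored bits be independent fair bits. This defines a distribution $\mu_K$ of~$X^0$. Let $m+t\leq T_K$. On average over the offset, the blocks in $S_{mL}$ contain at least $(1-\delta)m^d\nu b_0$ storage positions. Given the offset, Proposition~\ref{prop:hier} shows that each of the corresponding bits can be read from $X^t_{S_{mL}}$ with error probability at most~$\delta$. The data processing inequality, the independence of the bits and Fano's inequality give
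\begin{equation}\label{eq:info}
 I\big(X^0;X^t_{S_{mL}}\big)\geq I\big(\text{stored bits};X^t_{S_{mL}}\mid\text{offset}\big)
 \geq(1-\delta)\,m^d\nu b_0\big(\log2-\hb(\delta)\big).
\end{equation}
For fixed $m$ and $t$, the left-hand side is a continuous function of the marginal of $X^0$ on the finite set $\Moore^{7Lt}(S_{mL})$. So if $X^0$ is distributed according to a weak limit point of $(\mu_K)$, the lower bound in~\eqref{eq:info} holds for all $m$ and~$t$. Consequently,
\begin{equation}\label{eq:rho}
 \rho(F)\geq(1-\delta)\Big(1-\frac{\hb(\delta)}{\log2}\Big)(\hmax-h_+-\delta)-o(1).
\end{equation}
Taking $\delta$ small and then $L$ large in \eqref{eq:iota} and~\eqref{eq:rho} completes the proof.
\end{proof}

\section{The price of memory under bit flips}\label{sec:price}

For two symbols, the trade-off has a closed form. Write $p*\varepsilon\isdef p(1-\varepsilon)+(1-p)\varepsilon$.

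\begin{corollary}[Binary CA]
Let $d\geq3$, and let the noise flip each bit with probability $\varepsilon\in(0,1/2)$. For every $p\in[0,1/2]$, the supremum of $\rho(F)$ over binary CA with $\iota(F)\leq\hb(p*\varepsilon)-\hb(p)$ equals $\log2-\hb(p*\varepsilon)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, we only have to evaluate $R$ at $\psi(p)\isdef\hb(p*\varepsilon)-\hb(p)$. A constant $U$ and a Bernoulli variable $V$ with parameter $p$ attain the stated value. Conversely, consider a pair with $h_+-h_-\leq\psi(p)$, and write $h_-=\hb(p')$ with $p'\leq1/2$. Mrs.\ Gerber's lemma~\cite{WynZiv73} states that $h_+\geq\hb(p'*\varepsilon)$. Hence $\psi(p')\leq\psi(p)$. On $(0,1/2)$, we have $\psi'(x)=(1-2\varepsilon)\hb'(x*\varepsilon)-\hb'(x)<0$. So $p'\geq p$, and $h_+\geq\hb(p*\varepsilon)$.
\end{proof}

Two limits are instructive; in both, $d\geq3$. First, fix a density $\log2-\hb(p_0)$ with $0<p_0<1/2$, and let $\varepsilon\to0$. The infimum of the irreversibility needed for this density is
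\[
 \varepsilon\,(1-2p_0)\log\frac{1-p_0}{p_0}+O(\varepsilon^2).
\]
The coefficient of $\varepsilon$ is the one in Tanabe's continuous-time model~\cite{Tan26}. By comparison, discarding the whole noise pattern at each step costs $\hb(\varepsilon)\sim\varepsilon\log(1/\varepsilon)$, which is larger by an unbounded factor.

Second, fix $\varepsilon$ and let the density tend to zero. Since $R$ is concave, the price per stored nat is smallest in this limit. Letting $p\to1/2$ gives
\[
 \inf_{F:\,\rho(F)>0}\frac{\iota(F)}{\rho(F)}=\frac{4\varepsilon(1-\varepsilon)}{(1-2\varepsilon)^2}.
\]
Thus spreading the information thinly makes the erasure per cell as small as we like, but the erasure per stored nat stays bounded away from zero.

\section{Discussion}\label{sec:discussion}

\paragraph*{Is the bound sharp in one and two dimensions?}
We have proved equality in Theorem~\ref{thm:main} only for $d\geq3$. The third dimension is used to supply the line machines with their program. In two dimensions, Section~\ref{sec:correction} still applies, and a hierarchy that maintains its own program may be able to replace Section~\ref{sec:dense}. In one dimension, the grid of blocks would also have to be repaired without Toom's rule.

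\paragraph*{Is the logarithm needed for one bit?}
The two parts of Theorem~\ref{thm:bit} differ by a factor $\log r$. Our construction spends this factor on marking the position of the grid. We do not know whether an automaton without a grid can remember a bit with irreversibility $O(r^{-d})$.

\paragraph*{What does dense computation cost?}
The automata of Theorem~\ref{thm:main} store information at nearly optimal density but do not process it. Those of Theorem~\ref{thm:bit} compute in real time but use a whole plane for each simulated cell. Can a noisy CA with irreversibility $\iota$ simulate an arbitrary reversible CA of the same dimension, with constant slowdown and at a density close to~$R(\iota)$?

\end{document}
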